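# Second-order efficient estimators for heteroscedastic regression with unknown noise distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a regression function at a point under absolute error, when the noise is only known to have a bounded moment of order $2+\varepsilon$. The maximal risk of the kernel estimator exceeds its Gaussian risk by the equivalent of a bounded number of observations, and we compute this number exactly. In a sufficiently heteroscedastic model, a skewness correction with coefficient $1/24$ removes the excess. In a homoscedastic model with unknown scale, no estimator based on the same observations removes it.

## 1. Introduction

Suppose that the value $S(z_0)$, $0<z_0<1$, is to be recovered from

$$y_k=S(x_k)+g(x_k)\xi_k,\qquad x_k=k/n,\quad 1\le k\le n. \tag{1.1}$$

The scale $g$ is unknown. The $\xi_k$ are independent, with an unknown common law in

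$$\mathcal P=\{P:\ E\xi=0,\ E\xi^2=1,\ E|\xi|^{2+\varepsilon}\le L\}.$$

Brua (2007), following Galtchouk and Pergamenshchikov (2006), studied the average of the $q$ observations in a window around $z_0$. He showed that its normalized absolute error risk, maximized over $\mathcal P$, has the same limit as under Gaussian noise. Every law in $\mathcal P$ gives this limit, so three questions remain. Which noise is the worst? What does it cost? Can the cost be avoided?

Normal approximation does not answer them. The mean central limit theorem (Goldstein, 2010) gives an error of order $q^{-1/2}$ under a third moment. For $\varepsilon<2$, no two-sided bound over $\mathcal P$ can improve on $q^{-\varepsilon/2}$ (Remark 3.4). For a fixed law, von Bahr (1965) and Hall (1982, 1983) obtained expansions and exact orders for absolute moments, and the lattice terms in such expansions go back to Esseen (1945).

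Several other ideas used here have precedents. Esseen (1956) found a two-point law to be asymptotically extremal in the Berry–Esseen problem. Klartag and Sodin (2012) showed that unequal weights can suppress lattice effects. Second-order comparison of estimators is developed by Hodges and Lehmann (1970) and Levit (1980), and Johnson (1978) corrected the sample mean for skewness with coefficient $1/6$. In regression, Young, Shah and Samworth (2026) obtain first-order gains at non-Gaussian laws by using a wider window. Our question concerns the worst law for a given window.

We prove that, for every $\varepsilon>0$, the maximal risk of the kernel estimator is its Gaussian risk multiplied by

$$1+\frac1q\Big(\frac1{12}+\Theta+o(1)\Big).$$

Here $\Theta$ is an explicit theta series. It vanishes when $g'(z_0)\ne0$, and the constant is then independent of $\varepsilon$ and $L$. The worst laws have two atoms. We then construct an estimator which removes the term $1/12$ and is second-order minimax when $\Theta=0$.

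To our knowledge these results are new, as is the one-sided inequality behind them (Theorem 3.3). They cannot be obtained by maximizing an Edgeworth expansion, because the laws in $\mathcal P$ need not have a third moment.

Section 2 sets out the problem. Section 3 treats the kernel estimator and Section 4 treats arbitrary estimators. The proofs are in Section 5 and rely on the lemmas of Appendix A.

## 2. Statement of the problem

Let $\eta\sim\mathcal N(0,1)$, with density $\phi$. Fix $\varepsilon>0$, $L>E|\eta|^{2+\varepsilon}$ and $1<\beta\le2$. Put

$$h=n^{-1/(2\beta+1)},\qquad \varphi_n=\sqrt{nh}=h^{-\beta},\qquad W=\{k:|x_k-z_0|\le h\},\qquad q=|W|\sim2nh .$$

Sums over $k$ run over $W$, and a bar denotes an average over $W$. By an *estimator* we mean a measurable function of $(y_k)_{k\in W}$. The kernel estimator is $\hat S_n=\bar y$.

The regression function lies in the weak Hölder class

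$$\mathcal U_n=\Big\{S\in C^1[0,1]:\ \|S'\|_\infty\le M_n,\ \Big|\int_{-1}^1\big(S(z_0+hu)-S(z_0)\big)du\Big|\le\delta_nh^\beta\Big\}.$$

The integral condition is imposed at the bandwidth $h$, which is how Brua's proofs use it. He removes the bias from the first-order term by letting $\delta\to0$ and $M\to\infty$. To remove it from the second-order term we need rates:

$$\ln n\le M_n=o(1/h),\qquad 0\le\delta_n=o(1/\varphi_n). \tag{2.1}$$

The scale lies in a set $\mathcal G$ of functions which is equicontinuous at $z_0$. They take values in $[g_\star,g^\star]$, where $0<g_\star<g^\star$. Our upper bounds therefore cover any scale functional $g(x,S)$ with $g(\cdot,S)\in\mathcal G$. Write $g_k=g(x_k)$ and

$$\sigma_n^2=\frac1q\sum g_k^2,\qquad D_n(g)=\sigma_n^{-2}\sum(g_k-\bar g)^2 .$$

We assume that $\inf_{g\in\mathcal G}D_n(g)$ has a limit $D\in[0,\infty]$.

The *excess risk* of an estimator $\tilde S$ is

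$$\mathcal E_n(\tilde S)=\sup_{S\in\mathcal U_n,\ g\in\mathcal G,\ P\in\mathcal P}\ q\left(\frac{\sqrt q\;E|\tilde S-S(z_0)|}{\sigma_n\,E|\eta|}-1\right). \tag{2.2}$$

The bracket vanishes for $\hat S_n$ when $S$ is constant and the noise is Gaussian. Thus $2\mathcal E_n$ is, asymptotically, the number of observations lost in the sense of Hodges and Lehmann.

Define $t_\star>0$ and $H_\star$ by

$$\cosh\big((1+\varepsilon)t_\star\big)=L\cosh t_\star,\qquad H_\star=2\cosh t_\star ,$$

and set

$$\Theta(H,D)=\frac{H^2}{2\pi^2}\sum_{m\ge1}\frac{(-1)^{m+1}}{m^2}\,e^{-2\pi^2m^2D/H^2},\qquad \Theta(0,D)=\Theta(H,\infty)=0 .$$

In particular $\Theta(H,0)=H^2/24$.

**Remark 2.1.** Every value of $D$ occurs for a single $g\in C^2$.

- If $g'(z_0)\neq0$, then $D_n\sim\frac23(g'/g)^2(z_0)\,nh^3$. Hence $D=\infty$, because $\beta>1$.
- If $g'(z_0)=0$, then $D_n=\big(\frac2{45}(g''/g)^2(z_0)+o(1)\big)nh^5$. Hence $D=0$ for $\beta<2$, and $D=\frac2{45}(g''/g)^2(z_0)$ for $\beta=2$.

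**Remark 2.2.** Brua requires the noise to have a density. This changes none of the results. The discrete laws in our lower bounds satisfy the moment constraint strictly, so one may add an arbitrarily small independent Gaussian variable and standardize. The added variable cannot help an estimator, and it changes the normalization arbitrarily little.

## 3. Lower and upper bounds

The first two theorems determine the excess risk of the kernel estimator.

**Theorem 3.1.** *We have*
$$\liminf_{n\to\infty}\mathcal E_n(\hat S_n)\ge\frac1{12}+\Theta(H_\star,D).$$
*This value is attained in the limit by standardized Bernoulli laws whose parameters $p_n$ tend to $(1+e^{2t_\star})^{-1}$ from above and satisfy $qp_n\in\mathbb Z+\frac12$.*

**Theorem 3.2.** *We have*
$$\limsup_{n\to\infty}\mathcal E_n(\hat S_n)\le\frac1{12}+\Theta(H_\star,D).$$
*If a sequence of noise laws attains this value, each of its weak limit points has exactly two atoms. If $D<\infty$, the distance between them is $H_\star$.*

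For example, if $\varepsilon=2$ then $H_\star^2=L+3$. The limit is then $(L+5)/24$ for a constant scale, and $1/12$ when $g'(z_0)\ne0$.

The order $1/q$ comes from an inequality which needs only second moments.

**Theorem 3.3.** *There are absolute constants $\tau_0,C>0$ with the following property. Let $X_k$ be finitely many independent centred variables with $\sum EX_k^2=1$. If*
$$\max_kEX_k^2\le\Lambda^2\qquad\text{and}\qquad \tau:=\sum EX_k^2\,\mathbb I_{\{|X_k|>\Lambda\}}\le\tau_0, \tag{3.1}$$
*then*
$$E\Big|\sum X_k\Big|\le E|\eta|+C\Lambda^2 .$$

The bound contains no term in $\tau$. For the stochastic part of $\hat S_n$ we may take $\Lambda=(g^\star/g_\star)(L/\tau_0)^{1/\varepsilon}q^{-1/2}$, for every $n$.

**Remark 3.4.** There is no such bound from below. Let $\lambda=aq^{-\varepsilon/2}$ with $a$ small. Let $\xi=\pm\sqrt q$ with probability $\lambda/(2q)$ each, and otherwise let $\xi$ be centred Gaussian, with total variance one. This law lies in $\mathcal P$. Conditioning on the number of large values gives
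$$E\Big|q^{-1/2}\sum\xi_k\Big|-E|\eta|\sim\lambda\Big(E|\eta+1|-\tfrac32E|\eta|\Big)\approx-0.03\,\lambda .$$

## 4. Case of arbitrary estimators

**Theorem 4.1.**

*(i) If $\mathcal G$ contains a $C^2$ function, then $\liminf_n\inf_{\tilde S}\mathcal E_n(\tilde S)\ge0$. This holds even if that function is known and the noise is Gaussian.*

*(ii) If $\mathcal G$ contains all constants in $[g_\star,g^\star]$, then $\liminf_n\inf_{\tilde S}\mathcal E_n(\tilde S)>0$.*

For the upper bound, let $\chi_R(x)=x(1+x^2/R^2)^{-1/2}$ and define, with $0/0=0$,

$$\check S_{c,R}=\bar y+\frac cq\,\hat\Gamma_n,\qquad \hat\Gamma_n=\frac{\sum\chi_R^3(y_k-\bar y)}{\sum\chi_R^2(y_k-\bar y)} .$$

This estimator does not involve $g$, $\varepsilon$ or $L$.

**Theorem 4.2.** *We have*
$$\limsup_{R\to\infty}\limsup_{n\to\infty}\mathcal E_n(\check S_{1/24,R})\le\Theta(H_\star,D).$$
*For every $c\ne1/24$, $\ \liminf_{R}\liminf_n\mathcal E_n(\check S_{c,R})>0$.*

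By a diagonal argument we may take $R=R_n\to\infty$ slowly. Suppose that $D=\infty$ and that $\mathcal G$ contains a $C^2$ function. Then the minimax excess risk tends to $0$ and is attained by $\check S_{1/24,R_n}$, while that of $\hat S_n$ tends to $1/12$.

For an unknown constant scale, the minimax excess risk lies asymptotically between a positive number and $H_\star^2/24$. We do not determine its exact value.

## 5. Proof of the theorems

Put $w_k=g_k/\sigma_n$ and $Z_n=q^{-1/2}\sum w_k\xi_k$. Then $\sum w_k^2=q$ and $\sum(w_k-\bar w)^2=D_n(g)$. Moreover $\max|w_k-1|\to0$ uniformly over $\mathcal G$. Comparing a Riemann sum with its integral gives

$$\Big|\sum\big(S(x_k)-S(z_0)\big)\Big|\le nh\Big|\int_{-1}^1\big(S(z_0+hu)-S(z_0)\big)du\Big|+Ch\|S'\|_\infty . \tag{5.1}$$

By (2.1), uniformly over $\mathcal U_n$ and $\mathcal G$,

$$\frac{\sqrt q}{\sigma_n}\big(\hat S_n-S(z_0)\big)=Z_n+\frac{b_n(S)}{\sqrt q},\qquad b_n(S)\to0 . \tag{5.2}$$

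The class $\mathcal P$ is weakly compact, and $\xi^2$ is uniformly integrable over it. Hence any sequence $(S_n,g_n,P_n)$ has a subsequence along which

$$P_n\to P\in\mathcal P,\qquad g_n(z_0)\to g_0,\qquad D_n(g_n)\to D'\ge D . \tag{5.3}$$

For $P\in\mathcal P$ write $\gamma=E\xi^3$, $\mu_4=E\xi^4$ and

$$\Psi(P,b)=\frac{3+\gamma^2-\mu_4}{24}-\frac{b\gamma}6+\frac{b^2}2,$$

with $\Psi=-\infty$ if $\mu_4=\infty$. Let $H_P$ be the maximal span of $P$ if $P$ is a lattice law, and $0$ otherwise. Pearson's identity $\mu_4-\gamma^2-1=E(\xi^2-\gamma\xi-1)^2$ shows that

$$\Psi(P,0)\le\tfrac1{12},\quad\text{with equality exactly for two-point laws.} \tag{5.4}$$

### 5.1. Proof of Theorem 3.1

Take $S=0$ and choose $g_n\in\mathcal G$ with $D_n(g_n)\to D$. By Lemma A.3, the Bernoulli laws of the statement belong to $\mathcal P$ for large $n$, and their limit has span $H_\star$. Lemma A.2(ii) and (5.4) give the result. ∎

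### 5.2. Proof of Theorem 3.2

Take a sequence realizing the upper limit and satisfying (5.3). By (5.2) and Lemma A.2(i), this limit is at most $\Psi(P,0)+\Theta(H_P,D')$. The first term is bounded by (5.4). The second is at most $\Theta(H_\star,D)$ by Lemmas A.3 and A.4. Equality forces $P$ to have two atoms, and it forces $H_P=H_\star$ when $D<\infty$. ∎

### 5.3. Proof of Theorem 3.3

Since $E|\sum X_k|\le1$, we may assume $\Lambda\le1/2$. Use (A.1) with $x=0$. By (A.2) and Lemma A.1(i) with $\lambda=1$, the range $|t|\le1/(2\Lambda)$ contributes at most $C\Lambda^2$. By Lemma A.1(ii) and the Gaussian tail bound, so does the remaining range. ∎

### 5.4. Proof of Theorem 4.1

*(i)* Let $g\in\mathcal G$ be $C^2$. Let $l$ be smooth and supported in $[-1,1]$, with $l(0)=1$. Put
$$V(x)=g^2(x)+e_n\,l\big((x-z_0)/h^2\big),$$
where $e_n$ is chosen so that $\int_{-1}^1(V(z_0+hu)-V(z_0))du=0$. Then $e_n=O(h^2)$ and $\|V'\|_\infty\le C$. Hence $uV\in\mathcal U_n$ for $|u|\le C^{-1}\ln n$.

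Write $V(x_k)=g_k^2+r_k$. Under Gaussian noise, the family $S=uV$ has a sufficient statistic with law $\mathcal N(u\sqrt I,1)$, where
$$\frac Iq=\sigma_n^2+2\bar r+\overline{r^2/g^2}\le\frac{\bar V^2}{\sigma_n^2}+O(h^5).$$
We have $qh^5\to0$, and $\bar V=V(z_0)+O(1/n)$ by (5.1). Therefore
$$V(z_0)/\sqrt I\ge\sigma_nq^{-1/2}\big(1-o(1/q)\big).$$

It remains to bound the minimax risk for a normal mean $\theta\in[-m,m]$, where $m\asymp\sqrt q\ln n$. Estimators may be assumed to take values in $[-m,m]$. The prior $\mathcal N(0,T^2)$ gives the lower bound
$$E|\eta|\,(1+T^{-2})^{-1/2}-E(m+|\theta|)\mathbb I_{\{|\theta|>m\}} .$$
With $T^2=q\sqrt{\ln n}$, this is $E|\eta|(1-o(1/q))$.

*(ii)* Fix a large $s$, and consider the laws on $\mathbb Z$ with weights proportional to $e^{-(z-\theta)^2/2s^2}$, $\theta\in\mathbb R$. By Poisson summation, the mean is $\mu=\theta+s^2\kappa'(\theta)$ and the variance is $s^2+s^4\kappa''(\theta)$, where
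$$e^{\kappa(\theta)}=1+2\sum_{m\ge1}e^{-2\pi^2s^2m^2}\cos2\pi m\theta .$$
We may thus parametrize the family by $\mu\in\mathbb R$. Its variance function $v(\mu)$ satisfies
$$|v-s^2|+|v'|+|v''|\le\rho:=e^{-s^2}.$$

The standardized moments of order $2+\varepsilon$ are ratios of Riemann sums, and they tend to $E|\eta|^{2+\varepsilon}<L$ uniformly in $\mu$ as $s\to\infty$. Let $y_k=aN_k$, where the $N_k$ are independent with this law and $as=(g_\star+g^\star)/2$. For large $s$ this is an admissible instance of (1.1), with $S\equiv a\mu$ and $g\equiv a\sqrt{v(\mu)}$.

Give $\mu$ the uniform prior on the points of $(\mathbb Z+\frac12)/q$ in $[-N,N]$. Put $\mu_0=q^{-1}\sum N_k$ and $V=qv(\mu_0)$. Write $\mu=\mu_0+j/q$ with $j\in\mathbb Z+\frac12$. The derivative of the log-likelihood is $q(\mu_0-\mu)/v(\mu)$, so the posterior weights are proportional to
$$\omega_j=\exp\Big(-\frac1q\int_0^j\frac{u\,du}{v(\mu_0+u/q)}\Big).$$
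For the loss $\sqrt q\,|\tilde S-S(z_0)|/g$, the decision $a(\mu_0+d/q)$ has posterior risk
$$\frac{\sum_j|j-d|\,\omega_j'}{\sqrt V\sum_j\omega_j},\qquad \omega_j'=\omega_j\sqrt{\frac{v(\mu_0)}{v(\mu_0+j/q)}} . \tag{5.5}$$

Let $N\to\infty$ with $n$ fixed. With probability tending to one, $|\mu_0|\le N-\sqrt N$. The weights have Gaussian tails uniformly in $\mu_0$, so we may sum over all $j\in\mathbb Z+\frac12$.

Put $x=j/\sqrt V$. By Taylor's formula, each of $\omega_j$ and $\omega_j'$ has the form $\exp(-x^2/2+o_j+e_j)$, with $o_j$ odd in $j$, $e_j$ even in $j$, and
$$|o_j|\le\frac{C\rho s^3(1+|x|^3)}{\sqrt q},\qquad |e_j|\le\frac{C\rho s^4(1+x^4)}q,\qquad |o_j|+|e_j|\le1+\frac{x^2}4 .$$
The Euler–Maclaurin formula gives $\sum|j|e^{-j^2/2V}=2V+\frac1{12}+O(1/V)$. Pairing $j$ with $-j$, we obtain, with absolute constants,
$$\sum\omega_j=\sqrt{2\pi V}\big(1+O(\rho s^6/q)\big),\qquad \sum\operatorname{sgn}(j)\,\omega_j'=O(\rho s^4),$$
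$$\sum|j|\,\omega_j'=2V+\tfrac1{12}+O(\rho s^8+1/V).$$

The numerator in (5.5) is convex in $d$. Its slope is $O(\rho s^4)$ on $(-\frac12,\frac12)$, and it jumps by $2\omega'_{\pm1/2}\to2$ at the endpoints. The minimum is therefore attained in $[-\frac12,\frac12]$, and it is within $O(\rho s^4)$ of the value at $d=0$. Hence
$$\liminf_n\inf_{\tilde S}\mathcal E_n(\tilde S)\ge\frac1{24s^2}-Cs^6e^{-s^2},$$
which is positive for large $s$. ∎

### 5.5. Proof of Theorem 4.2

*Step 1: fixed $R$.* Take a sequence satisfying (5.3). Put $r=R/g_0$ and $\theta=(1+\xi^2/r^2)^{-1/2}$, so that $\chi_r(\xi)=\xi\theta$ and $\chi_r'(\xi)=\theta^3$. With expectations under $P$, define
$$a=E\xi^3\theta^3,\qquad v=E\xi^2\theta^2,\qquad\Gamma=a/v,$$
$$\dot\Gamma=v^{-1}\big(E\xi^4\theta^3-\Gamma E\xi^3\theta^2-3E\xi^2\theta^5+2\Gamma E\xi\theta^4\big).$$

Let $e_k=S_n(x_k)-\bar S_n+g_k\xi_k$. Then $y_k-\bar y=e_k-\sigma_nZ_n/\sqrt q$, and $|S_n(x_k)-\bar S_n|\le2M_nh\to0$. Put
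$$\Gamma_n=\frac{\sum E\chi_R^3(e_k)}{\sum E\chi_R^2(e_k)}\to g_0\Gamma,\qquad \psi_n=\chi_R^3-\Gamma_n\chi_R^2,$$
$$Y_n=\sqrt q\,(\hat\Gamma_n-\Gamma_n)=\frac{q^{-1/2}\sum\psi_n(y_k-\bar y)}{q^{-1}\sum\chi_R^2(y_k-\bar y)} .$$

The functions $\psi_n,\psi_n',\psi_n''$ are uniformly bounded, and $\sum E\psi_n(e_k)=0$. So the numerator of $Y_n$ is bounded in $L^2$, and it equals
$$q^{-1/2}\sum\psi_n(e_k)-\sigma_nZ_n\,q^{-1}\sum E\psi_n'(e_k)+o_P(1).$$
The denominator is within $O(q^{-1/2})$, in $L^2$, of a deterministic sequence tending to $g_0^2v>0$. It is therefore below $g_0^2v/2$ with probability $O(1/q)$. Since always $|Y_n|\le2R\sqrt q$, the sequence $Y_n$ is bounded in $L^2$. By Lindeberg's theorem, $(Z_n,Y_n)$ converges in law to a centred Gaussian pair $(\eta,Y)$ with $E\eta Y=g_0\dot\Gamma$.

The normalized error of the estimator is
$$\frac{\sqrt q}{\sigma_n}\big(\check S_{c,R}-S_n(z_0)\big)=X_n+\frac{cY_n}{q\sigma_n},\qquad X_n=Z_n+\frac{b_n}{\sqrt q},\qquad b_n\to c\Gamma .$$
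The variable $q\big(|X_n+cY_n/(q\sigma_n)|-|X_n|\big)$ is bounded by $C|Y_n|$ in absolute value. With probability tending to one it equals $c\operatorname{sgn}(X_n)Y_n/\sigma_n$. Its expectation therefore tends to $c\dot\Gamma E|\eta|$.

By Lemmas A.2–A.4, the upper limit of the expression in (2.2) along our sequence is at most
$$\mathfrak d+\Theta(H_\star,D),\qquad\text{where }\ \mathfrak d=\Psi(P,c\Gamma)+c\dot\Gamma .$$

*Step 2: $c=1/24$.* We show that $\mathfrak d\le o(1)$ as $r\to\infty$, uniformly over $\mathcal P$. We may assume $\mu_4<\infty$. Then
$$24\,\mathfrak d=3+\gamma^2-\mu_4-\frac{\Gamma\gamma}6+\frac{\Gamma^2}{48}+\dot\Gamma .$$
Put $T=E\xi^4(1-\theta^3)\ge0$ and $\tau=E\xi^2(1-\theta^3)$. Uniformly over $\mathcal P$,
$$\tau\to0,\qquad v\to1,\qquad E\xi^2\theta^5\to1,\qquad E\xi\theta^4\to0 .$$
By Cauchy–Schwarz, both $\gamma$ and $E\xi^3\theta^2$ differ from $a$ by at most $\sqrt{\tau T}$.

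Since $\mu_4$ may be unbounded on $\mathcal P$, the factor $v^{-1}$ in front of $E\xi^4\theta^3$ needs a separate estimate. We have $1-v\le\tau$ and $E\xi^4\theta^3\le E\xi^4\theta^2=r^2(1-v)$. Thus
$$v^{-1}E\xi^4\theta^3=\mu_4-T+O(r^2\tau^2).$$
Split the expectation defining $\tau$ at $|\xi|=K=r^{1/4}$. Using $1-\theta^3\le2\xi^2/r^2$, and Cauchy–Schwarz on $\{|\xi|>K\}$, we get
$$r\tau\le2K^2/r+\sqrt{2LK^{-\varepsilon}T}.$$
So $r^2\tau^2=o(1)(1+T)$. Collecting terms,
$$24\,\mathfrak d=-T-\frac7{48}a^2+o(1)\,(1+T+a^2)\le o(1).$$

*Step 3: $c\ne1/24$.* Since $L>E|\eta|^{2+\varepsilon}$, the class $\mathcal P$ contains symmetric, compactly supported densities with either sign of $\mu_4-3$. To obtain them, perturb $\phi$ slightly, truncate far out and standardize.

Take such a law, with $S=0$ and a fixed $g\in\mathcal G$. By Step 1 and Lemma A.2(ii), the expression in (2.2) converges to $\mathfrak d$. As $R\to\infty$, $\mathfrak d\to(c-\frac1{24})(\mu_4-3)$, which is positive for one of the two signs. ∎

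## A. Appendix

Let $X_k$ satisfy the hypotheses of Theorem 3.3, with $\Lambda\le1/2$ and $\tau_0\le1/8$. Let $\Phi$ be the characteristic function of $Z=\sum X_k$. The formula $|z|=\pi^{-1}\int(1-\cos tz)t^{-2}dt$ gives

$$\frac{E|Z+x|}{E|\eta|}-1=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{e^{-t^2/2}-\operatorname{Re}\big(e^{itx}\Phi(t)\big)}{t^2}\,dt . \tag{A.1}$$

Let $J(x)$ be the contribution of the interval $\mathcal I=\{|t|\le1/(2\Lambda)\}$ to the right side.

Put $e(u)=e^{iu}-1-iu+u^2/2$ and $z_k=Ee^{itX_k}-1$. On $\mathcal I$, define real functions of $t$ by
$$A_0+iB_0=\sum\big(\log(1+z_k)-z_k\big),$$
$$A_1+iB_1=\sum Ee(tX_k)\mathbb I_{\{|X_k|\le\Lambda\}},\qquad A_2+iB_2=\sum Ee(tX_k)\mathbb I_{\{|X_k|>\Lambda\}} .$$
Then $\Phi=\exp(-t^2/2+A+iB)$, where $A=A_0+A_1+A_2$ and $B=B_0+B_1+B_2$.

Since $|z_k|\le t^2EX_k^2/2$, we have $|A_0+iB_0|\le\Lambda^2t^4/4$. Also $0\le A_1\le\Lambda^2t^4/24$, $|B_1|\le\Lambda|t|^3/6$ and $0\le A_2\le\tau t^2/2$. Hence, on $\mathcal I$,

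$$|A_0|+A_1\le\Lambda^2t^4,\qquad|B_0|+|B_1|\le\Lambda|t|^3,\qquad A\le t^2/4 . \tag{A.2}$$

The first lemma shows that the terms $A_2$ and $B_2$, which come from the large values, can be dropped from an upper bound.

**Lemma A.1.** *There is an absolute $\tau_0\in(0,1/8]$ for which the following hold.*

*(i) If $0<\lambda\le1$ and $\tau\le\lambda\tau_0$, then*
$$J(x)\le\int_{\mathcal I}\frac{\phi(t)}{t^2}\Big(-A_0-A_1+\frac{1+\lambda}2\,e^A(B_0+B_1+tx)^2\Big)dt .$$

*(ii) If $T\ge1/(2\Lambda)$, then $\int_{|t|>T}|\Phi(t)|t^{-2}dt\le C\Lambda/T$.*

*Proof.* (i) We have $1-e^A\cos y\le-A+e^Ay^2/2$. Moreover,
$$(B+tx)^2\le(1+\lambda)(B_0+B_1+tx)^2+2\lambda^{-1}B_2^2 .$$
It therefore suffices to prove
$$\lambda^{-1}\int_{\mathcal I}\phi\,t^{-2}e^AB_2^2\,dt\le\int_{\mathcal I}\phi\,t^{-2}A_2\,dt . \tag{A.3}$$

With absolute constants, $\operatorname{Re}e(u)\asymp u^2\wedge u^4$ and $(\operatorname{Im}e(u))^2\le Cu^2\operatorname{Re}e(u)$. The first relation gives
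$$C^{-1}(t^2\wedge t^4)A_2(1)\le A_2(t)\le C(t^2\vee t^4)A_2(1).$$
The second, with Cauchy–Schwarz, gives $B_2^2\le C\tau t^2A_2$. By (A.2), the left side of (A.3) is at most $C\tau_0A_2(1)$. Since $[-1,1]\subset\mathcal I$, the right side is at least $C^{-1}A_2(1)$. So (A.3) holds for small $\tau_0$.

(ii) We follow Esseen (1966). Let $\tilde X_k$ be the difference of two independent copies of $X_k$. The measure
$$\nu(du)=\sum u^2\,\mathbb I_{\{|u|\le2\Lambda\}}\,P(\tilde X_k\in du)$$
has mass at least $2-8\tau\ge1$. Apply $|z|\le e^{-(1-|z|^2)/2}$ to each factor of $\Phi$, and then Jensen's inequality:
$$|\Phi(t)|\le\exp\Big(-\int\frac{1-\cos tu}{2u^2}\,\nu(du)\Big)\le\int\exp\Big(-\frac{1-\cos tu}{2u^2}\Big)\frac{\nu(du)}{\nu(\mathbb R)} .$$
The last integrand has period $2\pi/|u|>1/\Lambda$ in $t$, and its integral over one period is at most $\int e^{-t^2/\pi^2}dt$. So the integral of $|\Phi|$ over any interval of length $1/\Lambda$ is at most $C$. Summing over such intervals proves (ii). ∎

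**Lemma A.2.** *Let $Z_n=q^{-1/2}\sum w_k\xi_k$, where the $\xi_k$ are independent with law $P_n\in\mathcal P$ and $\sum w_k^2=q$. Suppose that*
$$\max|w_k-1|\to0,\qquad D_n:=\sum(w_k-\bar w)^2\to D\in[0,\infty],\qquad b_n\to b,\qquad P_n\to P\text{ weakly}.$$
*Put $\Delta_n=q\big(E|Z_n+b_n/\sqrt q|/E|\eta|-1\big)$.*

*(i) $\limsup\Delta_n\le\Psi(P,b)+\Theta(H_P,D)$.*

*(ii) Suppose that the supports of the $P_n$ are uniformly bounded. Then $\Delta_n\to\Psi(P,b)+\Theta(H_P,D)$ if $P$ is not a lattice law. The same holds if $b=0$ and the $P_n$ are standardized Bernoulli laws with $qp_n\in\mathbb Z+\frac12$.*

*Proof.* Take $X_k=w_k\xi_k/\sqrt q$, $x=b_n/\sqrt q$ and $\Lambda=K/\sqrt q$, where $K\ge2$ and $P(|\xi|=K)=0$. For large $n$, $\tau\le2LK^{-\varepsilon}$. Given $\lambda$, Lemma A.1 thus applies for all large $K$.

Let $f_n$ and $f$ be the characteristic functions of $P_n$ and $P$, and let $F_n(s)=\prod f_n(w_ks)$. By (A.1),
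$$\Delta_n=qJ(x)+J_n'+o(1),\qquad J_n'=-\sqrt{\frac q{2\pi}}\,\operatorname{Re}\int_{|s|>1/(2K)}\frac{e^{ib_ns}F_n(s)}{s^2}\,ds .$$

*Low frequencies.* Let $\gamma_K$ and $\mu_{4,K}$ be the third and fourth moments of $P$ restricted to $[-K,K]$. For fixed $t$, uniform integrability gives $qz_k\to-t^2/2$ uniformly in $k$, and $A\to0$. Hence
$$qA_0\to-\frac{t^4}8,\qquad qA_1\to\frac{\mu_{4,K}t^4}{24},\qquad\sqrt q\,(B_0+B_1+tx)\to bt-\frac{\gamma_Kt^3}6 .$$
By (A.2), dominated convergence applies in Lemma A.1(i), and
$$\limsup qJ(x)\le\frac{3-\mu_{4,K}}{24}+(1+\lambda)\Big(\frac{b^2}2-\frac{b\gamma_K}6+\frac{\gamma_K^2}{24}\Big). \tag{A.4}$$

If $\mu_4<\infty$, the right side tends to $\Psi(P,b)$ as $K\to\infty$ and then $\lambda\to0$. If $\mu_4=\infty$, it tends to $-\infty$. Indeed $|\gamma_K|\le K_0+(LK_0^{-\varepsilon}\mu_{4,K})^{1/2}$ for every $K_0$, so that $\gamma_K^2=o(\mu_{4,K})$.

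In case (ii), $A_2=B_2=0$ for large $K$. Dominated convergence, applied directly to $q(1-e^A\cos(B+tx))$, then gives $qJ(x)\to\Psi(P,b)$.

*High frequencies.* By Lemma A.1(ii), the range $|s|>T$ contributes at most $CK/T$ to $|J_n'|$. On compact sets, $f_n$ and its first two derivatives converge uniformly to those of $f$. In particular, $F_n$ is exponentially small on compact sets where $|f|<1$. If $P$ is not a lattice law, it follows that $J_n'\to0$.

Suppose now that $H=H_P>0$, and put $s_m=2\pi m/H$. These are the points where $|f|=1$. Take $K$ so large that $1/(2K)<s_1$. Since $f(s_m+\cdot)=f(s_m)f$, the first two derivatives of $\log f$ at $s_m$ are $0$ and $-1$.

On a fixed small neighbourhood of $s_m$, and for large $n$, the function $\ell_n=\log f_n$ therefore satisfies $\operatorname{Re}\ell_n''\le-1/2$. Its real part has a maximum at a point $s_{m,n}\to s_m$, where $\ell_n'(s_{m,n})=i\alpha_{m,n}$ is purely imaginary. With $u=\sqrt q(\bar ws-s_{m,n})$,
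$$\sum(w_ks-s_{m,n})=\sqrt q\,u,\qquad\sum(w_ks-s_{m,n})^2=u^2+s^2D_n .$$
Hence $|F_n(s)|\le\exp(-(u^2+s^2D_n)/4)$ near $s_m$. If $D=\infty$, this gives $J_n'\to0$.

If $D<\infty$, Taylor's formula gives, for fixed $u$,
$$F_n(s)=f_n(s_{m,n})^q\exp\Big(i\sqrt q\,\alpha_{m,n}u-\frac{u^2+s_m^2D}2+o(1)\Big).$$
The numbers $c_{m,n}=f_n(s_{m,n})^q\exp(-q\alpha_{m,n}^2/2)$ have modulus at most one and do not depend on the weights. Also $c_{0,n}=1$. From any subsequence we can extract one along which $c_{m,n}\to c_m$ for all $m$. By dominated convergence in $u$,
$$\sqrt{\frac q{2\pi}}\int\psi(s)F_n(s)\,ds\to\sum_m\psi(s_m)\,e^{-s_m^2D/2}\,c_m \tag{A.5}$$
for every bounded, measurable, compactly supported $\psi$ which is continuous at the points $s_m$.

We claim that $(c_m)$ is positive definite. Let $\sum t_me^{is_my}$ be a nonnegative trigonometric polynomial, and put
$$\psi(s)=\sum t_m\big(1-|s-s_m|/s_1\big)_+ .$$
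Then $\int\psi(s)e^{isy}ds$ is that polynomial times a Fejér kernel, so it is nonnegative. Hence $\int\psi f_n^q\ge0$. Applying (A.5) with all weights equal to one gives $\sum t_mc_m\ge0$, which proves the claim.

By Herglotz's theorem, $c_m=Ee^{is_mU}$ for some random variable $U$. Now (A.5) and the tail bound give
$$J_n'\to EG(U+b),\qquad G(y)=-\sum_{m\ne0}s_m^{-2}e^{-s_m^2D/2}e^{is_my}. \tag{A.6}$$
By Lemma A.4, this limit is at most $\Theta(H,D)$. Together with (A.4), this proves (i).

For the Bernoulli laws, $s_{m,n}=2\pi m/H_{P_n}$ and $\alpha_{m,n}=0$. So $c_{m,n}=e^{-2\pi imqp_n}=(-1)^m$, and $J_n'\to G(H/2)=\Theta(H,D)$. This completes (ii). ∎

**Lemma A.3.** *The standardized Bernoulli law with parameter $(1+e^{2t})^{-1}$, $t\ge0$, has span $2\cosh t$ and*
$$E|\xi|^{2+\varepsilon}=\frac{\cosh((1+\varepsilon)t)}{\cosh t},$$
*which increases strictly with $t$. Every $P\in\mathcal P$ has $H_P\le H_\star$.*

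*Proof.* The first statement is a direct computation, the atoms being $e^t$ and $-e^{-t}$.

For the second, we may assume $H=H_P=2\cosh t>2$. After a reflection, $P$ is carried by $-a+H\mathbb Z$ with $0\le a\le H/2$. From $E(\xi+a)(\xi+a-H)\ge0$ we get $a(H-a)\le1$, that is, $a\le e^{-t}$.

Let $l$ be the affine function which agrees with $\psi(x)=x|x|^\varepsilon$ at $-a$ and $H-a$. Its slope is
$$k(a)=\frac{a^{1+\varepsilon}+(H-a)^{1+\varepsilon}}H\le H^\varepsilon .$$
Over every other step of the lattice, $\psi$ increases by at least $H^{1+\varepsilon}$. Hence $x(\psi(x)-l(x))\ge0$ on the lattice. Taking expectations, and using that $k$ decreases on $[0,H/2]$,
$$L\ge E|\xi|^{2+\varepsilon}\ge k(a)\ge k(e^{-t})=\frac{\cosh((1+\varepsilon)t)}{\cosh t}.$$
Thus $t\le t_\star$. ∎

**Lemma A.4.** *For $H>0$ and $D<\infty$, the function $G$ in (A.6) satisfies $\max G=G(H/2)=\Theta(H,D)>0$. The function $\Theta$ is nonincreasing in $D$, and strictly increasing in $H$ when $D<\infty$.*

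*Proof.* The function $G$ is even and $H$-periodic. For $D>0$, $1+G''$ is a Jacobi theta function, which decreases on $[0,H/2]$ by the triple product formula. So $G'$ is concave on this interval and vanishes at both ends. It is therefore nonnegative there, and the maximum of $G$ is at $H/2$. The case $D=0$ follows by continuity.

The maximum is positive, because $G$ is nonconstant with mean zero. Increasing $D$ convolves $G$ with a Gaussian density, which cannot raise its maximum. The last assertion follows from $\Theta(H,D)=H^2\,\Theta(1,D/H^2)$. ∎

## References

von Bahr, B. (1965). On the convergence of moments in the central limit theorem. *Ann. Math. Statist.* 36.

Brua, J.-Y. (2007). Asymptotically efficient estimators for nonparametric heteroscedastic regression models. arXiv:0711.4725.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Math.* 77.

Esseen, C.-G. (1956). A moment inequality with an application to the central limit theorem. *Skand. Aktuarietidskr.* 39.

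Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5.

Galtchouk, L., Pergamenshchikov, S. (2006). Asymptotically efficient estimates for nonparametric regression models. *Statist. Probab. Lett.* 76.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.

Hall, P. (1982). Bounds on the rate of convergence of moments in the central limit theorem. *Ann. Probab.* 10.

Hall, P. (1983). On the rate of convergence of moments in the central limit theorem for lattice distributions. *Trans. Amer. Math. Soc.* 278.

Hodges, J. L., Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41.

Johnson, N. J. (1978). Modified $t$ tests and confidence intervals for asymmetrical populations. *J. Amer. Statist. Assoc.* 73.

Klartag, B., Sodin, S. (2012). Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* 56.

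Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25.

Young, E. H., Shah, R. D., Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
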